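\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Lat}{\mathcal L}
\newcommand{\Sf}{\mathcal S_f}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ncov}{N_{\mathrm{cov}}}
\newcommand{\Napp}{N_{\mathrm{app}}}

\title{The Sample Complexity of Locating the Fourier Support\\ of a Boolean Function from Fourier Samples Alone}
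\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately Fourier samples, with no labeled examples, locate the Fourier support of a Boolean function that has at most $k$ nonzero coefficients. For $1/k\le\eps\le2^{-20}$, we show that
$k\cdot2^{\Theta(\sqrt{\log k\,\log(1/\eps)})}$
samples are necessary and sufficient to find the support up to $\eps k$ errors. The algorithm omits no support element, while the lower bound allows both omissions and false inclusions. We also show that $\widetilde O(k)$ Fourier samples give a set of size $O(k\sqrt{\log k})$ containing the whole support. The previous size bound at near-linear sample cost was $k^{O(\log k/\log\log k)}$~\cite{Ye}. The upper bounds come from the lattice formed by the spectra of integer-valued functions. After a controlled number of frequencies is set aside, the reverse Minkowski theorem shows that the part of the spectrum not yet located has few possible values. The lower bound exhibits a set of frequencies on which these values are too closely spaced to be distinguished.
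\end{abstract}

\section{Introduction}
\label{sec:intro}
Many quantum learning algorithms divide their work between two kinds of measurement. Measurements in the Fourier basis indicate which parity functions occur in the target. Measurements in the computational basis then supply labeled examples, from which the coefficients are fitted. The quantum advantage comes from the first stage, so it is natural to ask how much that stage can do without the second.

\paragraph*{Fourier Samples.}
Let $f:\F_2^n\to\{-1,1\}$, and let $\Sf$ be the set of frequencies $S\subseteq[n]$ with $\widehat f(S)\ne0$. The function is \emph{$k$-Fourier-sparse} if $|\Sf|\le k$. A \emph{Fourier sample} is a random frequency that equals $S$ with probability $\widehat f(S)^2$. It costs two uniform quantum examples on average~\cite{BV,BJ}. The algorithms in this paper receive $n$, $k$, an accuracy parameter, and independent Fourier samples. They have no other access to $f$.

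\paragraph*{Candidate Sets.}
A support element can have probability of order $1/k^2$, so a near-linear number of samples may miss almost all of $\Sf$. Nevertheless, Ye~\cite{Ye} showed that $O(k\log^2k/\log\log k)$ Fourier samples determine a \emph{candidate set} $C\supseteq\Sf$. His set is an iterated sumset of the samples and has size $k^{O(\log k/\log\log k)}$. Labeled examples are then used to discard the false candidates and recover $f$, at a total cost of $\widetilde O(k)$ quantum examples.

\paragraph*{The Question.}
For exact learning, only $\log|C|$ affects the number of examples. This leaves open whether the many false candidates reflect the construction or a real lack of information. \textbf{How close to $\Sf$ can a set computed from a given number of Fourier samples be?} To our knowledge, this question has not been considered before.

\paragraph*{Why the Question Is Difficult.}
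For an arbitrary distribution with $k$ atoms of mass at least $1/k^2$ in a large universe, even finding most atoms can take $\Omega(k^2)$ samples. Any improvement must use the fact that $f$ is Boolean. That fact constrains the signed coefficients, however, and the samples depend only on their squares. In particular, the algorithm cannot estimate the large coefficients, subtract them, and examine what remains.

\subsection{Main Results}
Let $\Napp(n,k,\eps)$ be the least number of Fourier samples from which an algorithm can output a set $C$ with
\[
 |C\mathbin{\triangle}\Sf|\le\eps k,
\]
with probability at least $2/3$ for every $k$-Fourier-sparse Boolean $f$ on $\F_2^n$. Define $\Ncov(n,k,\eps)$ in the same way, with the additional requirement $\Sf\subseteq C$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

\begin{theorem}[Sample complexity of locating the support]
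\label{thm:main}
There are absolute constants $c_1,c_2,k_0>0$ such that, for $k_0\le k\le2^n$ and $1/k\le\eps\le2^{-20}$,
\[
 k\cdot2^{c_1\sqrt{\log k\,\log(1/\eps)}}
 \le\Napp(n,k,\eps)\le\Ncov(n,k,\eps)
 \le k\cdot2^{c_2\sqrt{\log k\,\log(1/\eps)}}.
\]
The upper bound holds for all $1/k\le\eps\le1/2$.
\end{theorem}

Thus $k^{1+o(1)}$ Fourier samples give a candidate set with only $o(k)$ false candidates. With $k^{1+\delta}$ samples, for small fixed $\delta>0$, the optimal number of errors is $k^{1-\Theta(\delta^2)}$; the size bound of~\cite{Ye} at this budget is $k^{O(1/\delta)}$. On the other hand, $k\,\mathrm{polylog}\,k$ Fourier samples cannot bring the number of errors below a fixed fraction of $k$. Since $\widetilde O(k)$ quantum examples identify $\Sf$ exactly~\cite{Ye}, the second measurement basis is needed even for this approximate task.

A near-linear number of samples still gives a candidate set of near-linear size.

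\begin{theorem}[Near-linear candidate sets]
\label{thm:linear}
For $2\le k\le2^n$, there is an algorithm that takes $O(k\log^{10}k)$ Fourier samples of a $k$-Fourier-sparse Boolean function $f$ and, with probability at least $2/3$, outputs a set $C\supseteq\Sf$ of size $O(k\sqrt{\log k})$.
\end{theorem}

For comparison, Appendix~\ref{app:exact} shows that identifying $\Sf$ with no errors takes $\widetilde\Theta(k^2)$ Fourier samples when $n\ge2\log k$.

Our algorithms use exhaustive search and are not time-efficient. The power of the logarithm in Theorem~\ref{thm:linear} is larger than in~\cite{Ye}, and we have not optimized it. We do not determine the best constant in the exponent of Theorem~\ref{thm:main}, or whether $\widetilde O(k)$ samples can give a candidate set of size $O(k)$.

\subsection{Related Work}
\paragraph*{Locating a Spectrum by Fourier Sampling.}
At{\i}c{\i} and Servedio~\cite{AS} used Fourier samples to find the influential variables of a junta. Arunachalam, Chakraborty, Lee, Paraashar, and de Wolf~\cite{ACLPW} found the linear span of $\Sf$ from $\widetilde O(k)$ samples; this span can have $2^{\Omega(\sqrt k)}$ elements. The closest work is Ye's~\cite{Ye}, from which we take the idea of covering frequencies that were never sampled. Our proofs do not use his sumset construction.

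\paragraph*{Granularity and Hashing.}
Gopalan, O'Donnell, Servedio, Shpilka, and Wimmer~\cite{GOSSW} proved that the nonzero coefficients of a $k$-Fourier-sparse Boolean function have magnitude at least $1/k$. Lemma~\ref{lem:det} can be viewed as a granularity statement for many coefficients at once. Hashing frequencies by a random linear map is also used in~\cite{GOSSW}. We control collisions with the load bound of Jaber, Kumar, and Zuckerman~\cite{JKZ}.

\paragraph*{Lattices.}
Our main external tool is the reverse Minkowski theorem of Regev and Stephens-Davidowitz~\cite{RS}. The paper~\cite{Levels}, following earlier notes cited there, applies it to integer-valued functions whose low-degree coefficients vanish, in order to study which Fourier levels determine a random Boolean function. In our setting the set of frequencies depends on the samples, and the associated lattice need not satisfy the hypothesis of the theorem. We restore the hypothesis by the argument behind the canonical filtration of Stuhler and Grayson~\cite{Stuhler,Grayson}.

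\paragraph*{Statistical Methods.}
The upper bound uses Yatracos's minimum-distance estimator~\cite{Yatracos}. The lower bound uses Assouad's method~\cite{Tsybakov}, a second-moment calculation as in~\cite{Paninski}, and functions of Maiorana--McFarland type~\cite{McFarland}.

\subsection{Proof Overview}
\paragraph*{Part I: Covering the Support.}
Suppose first that $f$ is defined on a cube of size $M$, with $M$ close to $k$. We maintain a set $R$ of frequencies that have not been declared candidates. If $R$ has Fourier weight $\eta$, about $N\eta$ of $N$ samples fall in it. The restriction of $\widehat f$ to $R$ is, after scaling, a short vector in a known lattice. If this lattice has no dense sublattice, the reverse Minkowski theorem bounds the logarithm of the number of such vectors by roughly $M\eta$. The number of useful samples and the amount of information needed therefore decrease at the same rate. We can estimate the distribution on $R$, remove its heavy elements, and halve $\eta$, at a cost that does not grow as $\eta$ decreases. Eventually the restriction is shorter than every nonzero lattice vector, so it vanishes.

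Dense sublattices do occur. By translation symmetry, we can always find one that spans a coordinate subspace, and we declare its coordinates to be candidates. A determinant calculation bounds the number of candidates added in this way. The calculation involves the tail of the binomial distribution, which accounts for the square root in Theorem~\ref{thm:main}. For general $n$, we run this procedure on every linear hash of the samples and keep the frequencies accepted by most hashes.

\paragraph*{Part II: The Lower Bound.}
On $d$ variables, consider the sets of size at least $D=d/2+j$. An integer combination of conjunctions can change the coefficient of any one of these sets by $2^{-D}$ and leave the others unchanged. Such a change has Fourier weight $4^{-j}/2^d$, and these sets form a $2^{-O(1+j^2/d)}$ fraction of the cube. We convert these combinations into $\{0,1\}$-valued functions at a constant loss in that fraction. We then conceal their other coefficients beneath a flat spectrum with random signs.

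\section{Preliminaries}
\label{sec:prelim}
For a vector $v$, the notation $\|v\|$ means its Euclidean norm and $v|_R$ its restriction to the coordinates in $R$. We identify $\R^R$ with the vectors vanishing outside $R$. For a function $q$ on a finite set, $q(A)\coloneqq\sum_{B\in A}q(B)$.

\subsection{Fourier Analysis}
Subsets of $[n]$ are identified with vectors in $\F_2^n$. We put $\chi_S(x)\coloneqq(-1)^{S\cdot x}$ and $\widehat g(S)\coloneqq\E_x[g(x)\chi_S(x)]$, where $x$ is uniform. Then $g=\sum_S\widehat g(S)\chi_S$, and Parseval's identity reads $\E_x[g(x)^2]=\sum_S\widehat g(S)^2$.

\subsection{Lattices}
A lattice $L$ is a discrete subgroup of a Euclidean space. Its rank $\rk L$ is the dimension of its span. Its determinant $\det L$ is the square root of the Gram determinant of a basis, with $\det\{0\}=1$. Dual lattices have reciprocal determinants. A sublattice of $\Lat$ is \emph{primitive} if it equals the intersection of its span with $\Lat$.

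\begin{lemma}[Submodularity~\cite{Stuhler,Grayson}]
\label{lem:submod}
If $L,L'$ are primitive sublattices of a lattice, then
\[
 \rk(L\cap L')+\rk(L+L')=\rk L+\rk L',\qquad
 \det(L\cap L')\det(L+L')\le\det L\,\det L'.
\]
\end{lemma}
\begin{proof}
Put $K\coloneqq L\cap L'$. The rank identity follows from $(L+L')/L\cong L'/K$. Let $\pi_K$ and $\pi_L$ project onto the orthogonal complements of $K$ and $L$. Primitivity gives $\det L'=\det K\,\det\pi_K(L')$ and $\det(L+L')=\det L\,\det\pi_L(L')$. The contraction $\pi_L$ maps $\pi_K(L')$ onto $\pi_L(L')$, and these two lattices have equal rank. Hence $\det\pi_L(L')\le\det\pi_K(L')$.
\end{proof}

\begin{lemma}[Reverse Minkowski theorem~{\cite[Theorem~1.2]{RS}}]
\label{lem:rs}
Let $L\subset\R^m$ be a lattice all of whose sublattices have determinant at least one. For $t\ge10(\log m+2)$,
\[
 \sum_{v\in L}e^{-\pi t^2\|v\|^2}\le\frac32.
\]
\end{lemma}

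\subsection{Probability Inequalities}
\begin{proposition}[Consequence of Bernstein's inequality]
\label{prop:bernstein}
Let $\widetilde p$ be the empirical distribution of $N$ independent samples from $p$. If $p(A)\le\eta$ and $0<\alpha\le1$, then
\[
 \Pr\bigl[|\widetilde p(A)-p(A)|>\alpha\eta\bigr]\le2e^{-N\alpha^2\eta/3}.
\]
\end{proposition}

\begin{proposition}[Bounds on total variation~{\cite[Section~2.4]{Tsybakov}}]
\label{prop:tv}
For distributions $P,Q$ on a finite set,
\[
 \TV(P^{\otimes N},Q^{\otimes N})^2\le N\sum_\xi\Bigl(\sqrt{P(\xi)}-\sqrt{Q(\xi)}\Bigr)^2.
\]
If $\supp P\subseteq\supp Q$, then $\TV(P,Q)^2\le\chi^2(P,Q)\coloneqq\sum_{\xi\in\supp Q}P(\xi)^2/Q(\xi)-1$.
\end{proposition}

\begin{proposition}[Load of a linear hash~{\cite[Theorem~1]{JKZ}}]
\label{prop:load}
Let $n\ge d\ge2$, and let $\Sigma\subseteq\F_2^n$ have at most $2^d$ elements. For a uniformly random linear map $h:\F_2^n\to\F_2^d$,
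\[
 \E_h\max_{B\in\F_2^d}|\Sigma\cap h^{-1}(B)|\le\frac{16d}{\log d}.
\]
\end{proposition}
The cited theorem assumes $|\Sigma|=2^d$. The statement above follows by enlarging $\Sigma$.

\section{The Lattice of Integer Spectra}
\label{sec:lattice}
Fix $d\ge2$ and a real number $r\ge2$. Put $G\coloneqq\F_2^d$ and $M\coloneqq2^d$, and define
\[
 \Lat\coloneqq\bigl\{\sqrt M\,\widehat g:\ g:G\to\Z\bigr\}\subset\R^G.
\]
By Parseval's identity, $\Lat$ is the image of $\Z^G$ under an orthogonal map. It is therefore self-dual, and each of its sublattices has determinant at least one. Moreover, $\sqrt M\,\Z^G\subseteq\Lat\subseteq M^{-1/2}\Z^G$. It follows that, for every $R\subseteq G$,
\[
 \Lat_R\coloneqq\{v|_R:v\in\Lat\}
\]
is a lattice of full rank in $\R^R$, and that $\Lat_R\cap\R^Y$ has rank $|Y|$ for each $Y\subseteq R$.

Call $R$ \emph{thin} if every sublattice $L\subseteq\Lat_R$ satisfies $\det L\ge r^{-\rk L/2}$. The empty set is thin. Call a nonempty set $Y\subseteq R$ \emph{dense in $R$} if $\det(\Lat_R\cap\R^Y)<r^{-|Y|/2}$. We show that thin sets have few short lattice vectors, that removing dense subsets eventually makes a set thin, and that few frequencies are removed in this way.

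\subsection{Thin Sets and Dense Subsets}
\begin{lemma}[Short vectors on a thin set]
\label{lem:short}
Let $R$ be thin, and put $\rho\coloneqq100\pi(d+2)^2$. Every nonzero $v\in\Lat_R$ has $\|v\|^2\ge1/r$. For every integer $\ell\ge1$ and real $s\ge0$, the number of tuples $(v_1,\ldots,v_\ell)\in\Lat_R^\ell$ with $\sum_i\|v_i\|^2\le s$ is at most $(3/2)^\ell e^{\rho rs}$.
\end{lemma}
\begin{proof}
The first claim is the definition applied to $\Z v$. Lemma~\ref{lem:rs}, applied to $\sqrt r\,\Lat_R$, gives $\sum_{v\in\Lat_R}e^{-\rho r\|v\|^2}\le3/2$. In the $\ell$th power of this sum, every tuple being counted contributes at least $e^{-\rho rs}$.
\end{proof}

\begin{lemma}[Existence of a dense subset]
\label{lem:dense}
If $R$ is not thin, then some set is dense in $R$.
\end{lemma}
\begin{proof}
For a sublattice $L\subseteq\Lat_R$, put $\Phi(L)\coloneqq r^{\rk L/2}\det L$. There are finitely many ranks, and $(\det L)^2\in M^{-\rk L}\Z$, so $\Phi$ attains its minimum. The minimum is less than one because $R$ is not thin. Every minimizer is primitive, since enlarging a lattice within its span decreases its determinant. For two minimizers, Lemma~\ref{lem:submod} gives
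\[
 \Phi(L\cap L')\,\Phi(L+L')\le\Phi(L)\,\Phi(L').
\]
Thus $L+L'$ is also a minimizer.

Choose a minimizer $L$ of largest rank, and let $V\ne\{0\}$ be its span. For $a\in G$, define $(\tau_av)(B)\coloneqq\chi_B(a)v(B)$. This map corresponds to replacing $g(x)$ by $g(x+a)$, so it is an isometry preserving $\Lat_R$. Hence $\tau_aL$ and $L+\tau_aL$ are minimizers. The choice of rank forces $\tau_aV=V$.

For $v\in V$ and $B\in R$, orthogonality of parities now gives
\[
 v(B)\,e_B=\E_a[\chi_B(a)\,\tau_av]\in V,
\]
where $e_B$ is a coordinate vector. Therefore $V=\R^Y$ for some nonempty $Y\subseteq R$. Since $L$ is primitive, it equals $\Lat_R\cap\R^Y$, and $\Phi(L)<1$ says that $Y$ is dense in $R$.
\end{proof}

\subsection{The Total Size of the Dense Subsets}
Define $\omega(0)\coloneqq0$ and
\[
 \omega(z)\coloneqq z\sqrt{\tfrac d2\ln(M/z)}\qquad(0<z\le M).
\]
This function is increasing on $[0,M/2]$.

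\begin{lemma}[Joint granularity]
\label{lem:det}
For every $Z\subseteq G$,
\[
 \det\Lat_Z\ge2^{-\omega(|Z|)},\qquad
 \det(\Lat\cap\R^Z)\le2^{\omega(|Z|)}.
\]
\end{lemma}
\begin{proof}
We may assume $z\coloneqq|Z|\ge1$. For $A\subseteq[d]$, let $m_A(x)$ be the indicator that $x_i=1$ for all $i\in A$. By M\"obius inversion, every integer-valued function on $G$ is an integer combination of the $m_A$. The entries of $\sqrt M\,\widehat m_A$ are integer multiples of $2^{d/2-|A|}$.

Express each vector of a basis of $\Lat_Z$ as an integer combination of the vectors $\sqrt M\,\widehat m_A|_Z$, and expand the determinant by multilinearity. Terms with a repeated set $A$ vanish. Thus $\det\Lat_Z$ is an integer combination of the numbers
\[
 2^{-\sum_{A\in\mathcal F}(|A|-d/2)},
\]
where $\mathcal F$ ranges over families of $z$ distinct subsets of $[d]$. All of these numbers are integer multiples of the smallest one. Since the determinant is positive, $\det\Lat_Z\ge2^{-z\mu}$, where $\mu$ is the average of $|A|-d/2$ over some such family.

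For every real $s$, convexity gives
\[
 ze^{s\mu}\le\sum_{A\subseteq[d]}e^{s(|A|-d/2)}=M\cosh^d(s/2)\le Me^{s^2d/8}.
\]
Taking $s=4\mu/d$ yields $2\mu^2/d\le\ln(M/z)$, so $z\mu\le\omega(z)$. This proves the first inequality.

The dual of $\Lat_Z$ consists of the vectors in $\R^Z$ that have integer inner product with all of $\Lat$. By self-duality, it is $\Lat\cap\R^Z$. The second inequality follows.
\end{proof}

Consider a process that starts with $R=G$ and repeatedly removes a subset of $R$. In an \emph{arithmetic step}, the removed set is dense in the current $R$. In a \emph{statistical step}, the removed set is arbitrary.

\begin{lemma}[Cost of the arithmetic steps]
\label{lem:cost}
In any such process, let $X$ and $Y$ be the unions of the sets removed in statistical and arithmetic steps, respectively. Then
\[
 |Y|\log r\le2\min\{\omega(|X|),\,\omega(|Y|)\}.
\]
\end{lemma}
\begin{proof}
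Suppose the $i$th arithmetic step removes $Y_i$ from $R_i$. Choose a basis of $\Lat_{R_i}\cap\R^{Y_i}$, and lift its vectors to $\Lat$. These lifts vanish on $R_i\setminus Y_i$. In particular, they vanish on every later $Y_j$ and outside $X\cup Y$.

There are $|Y|$ lifts in total. Their restrictions to $Y$ form a block triangular matrix, and the absolute value $\Delta$ of its determinant satisfies $0<\Delta\le r^{-|Y|/2}$. The restrictions generate a full-rank sublattice of $\Lat_Y$, so Lemma~\ref{lem:det} gives $\Delta\ge2^{-\omega(|Y|)}$.

Next, adjoin a basis of $\Lat\cap\R^X$ to the lifts. The new vectors vanish on $Y$. The enlarged collection therefore generates a sublattice of $\Lat$, of full rank in $\R^{X\cup Y}$, with determinant $\Delta\det(\Lat\cap\R^X)$. This determinant is at least one, so Lemma~\ref{lem:det} also gives $\Delta\ge2^{-\omega(|X|)}$. Comparing both lower bounds with $r^{-|Y|/2}$ proves the claim.
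\end{proof}

\section{Covering the Support in a Small Cube}
\label{sec:small}
Keep the notation of Section~\ref{sec:lattice}, assume $M\ge4k$, and put $b\coloneqq400d$. A distribution $p$ on $G$ is \emph{admissible} if $|\supp p|\le k$ and there is a random vector $v\in\Lat$ such that, for every $B\in G$,
\begin{equation}
 \E[v(B)^2]=Mp(B),\qquad v(B)^2\le bMp(B)\quad\text{with probability one}.
 \label{eq:admissible}
\end{equation}
The Fourier distribution of a $k$-Fourier-sparse Boolean function on $G$ is admissible, with a constant $v$. Allowing $v$ to be random will account for hash collisions in Section~\ref{sec:algorithm}.

Given an accuracy parameter $\beta\in(0,1]$, set
\begin{equation}
\begin{gathered}
 I\coloneqq\lfloor\log(brM)\rfloor+1,\qquad
 \alpha\coloneqq\frac{\beta}{36I},\qquad
 \ell\coloneqq\lceil b/\alpha^2\rceil,\\
 N_0\coloneqq\Bigl\lceil3\alpha^{-2}rM\bigl(2\ell(b+2\rho)+b\ln(200I)\bigr)\Bigr\rceil.
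\end{gathered}
\label{eq:parameters}
\end{equation}
For $R\subseteq G$ and $\eta>0$, let $\mathcal Q(R,\eta)$ be the set of functions $q:R\to\R$ of the form
\[
 q(B)=\frac1{\ell M}\sum_{i=1}^\ell v_i(B)^2,\qquad v_1,\ldots,v_\ell\in\Lat_R,
\]
that satisfy $q(R)\le2\eta$. This set is finite and contains zero. Let $\mathcal A(R,\eta)$ consist of the sets $\{B\in R:q(B)>q'(B)\}$ with $q,q'\in\mathcal Q(R,\eta)$. For an empirical distribution $\widetilde p$, the \emph{minimum-distance estimate} is an element of $\mathcal Q(R,\eta)$ minimizing
\[
 \|q-\widetilde p\|_{\mathcal A}\coloneqq\max_{A\in\mathcal A(R,\eta)}|q(A)-\widetilde p(A)|.
\]

\begin{lemma}[Relative estimation on a thin set]
\label{lem:estimate}
Let $p$ be admissible and $R$ thin. Suppose $p(R)\le\eta$ and $\eta\ge1/(brM)$. With probability at least $1-1/(100I)$, the minimum-distance estimate $q$ from $N_0$ independent samples of $p$ satisfies
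\begin{equation}
 \sum_{B\in R}|q(B)-p(B)|\le9\alpha\eta.
 \label{eq:estimate}
\end{equation}
\end{lemma}
\begin{proof}
Write $\mathcal Q=\mathcal Q(R,\eta)$. We first find an element of $\mathcal Q$ close to $p$. Take independent copies $v_1,\ldots,v_\ell$ of the vector in~\eqref{eq:admissible}, and put $q^\star(B)\coloneqq(\ell M)^{-1}\sum_iv_i(B)^2$ for $B\in R$. This variable has mean $p(B)$ and variance at most $bp(B)^2/\ell$. Hence $\E|q^\star(B)-p(B)|\le\alpha p(B)$. Fix a realization with
\[
 \sum_{B\in R}|q^\star(B)-p(B)|\le\alpha\eta.
\]
It has $q^\star(R)\le2\eta$, so it belongs to $\mathcal Q$.

Lemma~\ref{lem:short} with $s=2\ell M\eta$, together with $brM\eta\ge1$, gives
\[
 \ln|\mathcal Q|\le\ell+2\rho r\ell M\eta\le\ell(b+2\rho)rM\eta.
\]
By Proposition~\ref{prop:bernstein} and a union bound over at most $|\mathcal Q|^2$ sets,
\[
 \Pr\bigl[\|p-\widetilde p\|_{\mathcal A}>\alpha\eta\bigr]
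 \le2|\mathcal Q|^2e^{-N_0\alpha^2\eta/3}
 \le2e^{-brM\eta\ln(200I)}\le\frac1{100I}.
\]
Outside this event, $\|q-\widetilde p\|_{\mathcal A}\le\|q^\star-\widetilde p\|_{\mathcal A}\le2\alpha\eta$, and so $\|q-q^\star\|_{\mathcal A}\le4\alpha\eta$. Both $\{q>q^\star\}$ and $\{q^\star>q\}$ belong to $\mathcal A(R,\eta)$. Thus $\sum_{B\in R}|q(B)-q^\star(B)|\le8\alpha\eta$, and the triangle inequality gives~\eqref{eq:estimate}.
\end{proof}

The sample size $N_0$ does not depend on $\eta$. Algorithm~\ref{alg:peel} applies the estimate once at each scale.

\begin{algorithm}[tbp]
\caption{\textsc{Peel}$(d,k,r,\beta)$}
\label{alg:peel}
\begin{algorithmic}[1]
\Require $I$ batches of $N_0$ samples from a distribution on $G$, with parameters~\eqref{eq:parameters}
\State $R\gets G$ \Comment{$G$ is thin}
\For{$i=0,\ldots,I-1$}
  \State $\eta\gets2^{-i}$
  \State Compute the minimum-distance estimate $q\in\mathcal Q(R,\eta)$ from the next batch
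  \State Remove $\{B\in R:q(B)\ge\eta/(4k)\}$ from $R$ \Comment{statistical step}
  \While{$R$ is not thin}
    \State Remove from $R$ a set that is dense in $R$ \Comment{arithmetic step}
  \EndWhile
\EndFor
\State \Return $\Pi\coloneqq G\setminus R$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Coverage in a small cube]
\label{thm:small}
Let $p$ be admissible, and put
\begin{equation}
 W\coloneqq\beta k+\min\left\{\frac{2k\sqrt{2d\ln(M/(2k))}}{\log r},\
 M\exp\Bigl(-\frac{(\log r)^2}{2d}\Bigr)\right\}.
 \label{eq:W}
\end{equation}
Algorithm~\ref{alg:peel} uses $IN_0=O(rMd^3I^5\beta^{-4})$ independent samples of $p$. With probability at least $0.99$, its output satisfies $\supp p\subseteq\Pi$ and $|\Pi\setminus\supp p|\le W$.
\end{theorem}
\begin{proof}
The sample bound follows from~\eqref{eq:parameters}, since $b=O(d)$ and $\rho=O(d^2)$. By Lemma~\ref{lem:dense}, each inner loop can be carried out. It terminates because every step shrinks $R$. Thus $R$ is thin at the start of each round and at termination.

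\paragraph*{Decrease of the remaining mass.}
We claim that $p(R)\le2^{-i}$ at the start of round $i$, provided~\eqref{eq:estimate} held in all earlier rounds. This is clear for $i=0$. If it holds in round $i$, Lemma~\ref{lem:estimate} applies conditionally on the earlier batches. Suppose its conclusion holds. Every $B$ surviving the statistical step has $q(B)<\eta/(4k)$, and at most $k$ survivors lie in $\supp p$. Their total mass is at most
\[
 k\cdot\frac{\eta}{4k}+9\alpha\eta\le\frac\eta2.
\]
Arithmetic steps cannot increase this mass, which proves the claim. By a union bound,~\eqref{eq:estimate} holds in all $I$ rounds with probability at least $0.99$. We assume this from now on.

\paragraph*{Containment.}
At termination, $p(R)\le2^{-I}<1/(brM)$. The vector in~\eqref{eq:admissible} therefore satisfies $\|v|_R\|^2\le bMp(R)<1/r$ with probability one. Lemma~\ref{lem:short} forces $v|_R=0$, so $p(R)=0$.

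\paragraph*{False candidates.}
A frequency outside $\supp p$ that is removed in a statistical step contributes at least $\eta/(4k)$ to~\eqref{eq:estimate}. Each round removes at most $36\alpha k$ such frequencies. In the notation of Lemma~\ref{lem:cost}, it follows that $|X\setminus\supp p|\le\beta k$ and $|X|\le2k\le M/2$. That lemma gives $|Y|\log r\le2\omega(2k)$, so $|Y|$ is at most the first term of the minimum in~\eqref{eq:W}. If $Y$ is nonempty, it also gives
\[
 (\log r)^2\le2d\ln(M/|Y|),
\]
so $|Y|$ is at most the second term. Since $\Pi=X\cup Y$, the proof is complete.
\end{proof}

\section{The Covering Algorithm and Its Sample Complexity}
\label{sec:algorithm}
We now allow arbitrary $n$. We may assume $n\ge d$: otherwise add irrelevant variables, and delete from the output every frequency involving them. For a linear map $h:\F_2^n\to G$, let $p_h$ be the distribution of $h(S)$ when $S$ is a Fourier sample. Its support is $h(\Sf)$.

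\begin{lemma}[Most hashed distributions are admissible]
\label{lem:hash}
The distribution $p_h$ is admissible for at least a $0.96$ fraction of the linear maps $h$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:load} and Markov's inequality, at least this fraction of maps satisfy $|\Sf\cap h^{-1}(B)|\le b$ for all $B$. Fix such a map, viewed as a matrix. For $a\in\F_2^n$, the function $f_a(z)\coloneqq f(a+h^\top z)$ on $G$ is integer-valued, and
\[
 \widehat f_a(B)=\sum_{S\in\Sf:\,h(S)=B}\widehat f(S)\chi_S(a).
\]
For uniform $a$, orthogonality gives $\E_a[\widehat f_a(B)^2]=p_h(B)$. The Cauchy--Schwarz inequality gives $\widehat f_a(B)^2\le b\,p_h(B)$ for every $a$. Thus $v=\sqrt M\,\widehat f_a$ satisfies~\eqref{eq:admissible}.
\end{proof}

The functions $f_a$ appear only in the analysis. Algorithm~\ref{alg:cover} draws a single collection of Fourier samples and uses it for every map $h$.

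\begin{algorithm}[tbp]
\caption{\textsc{Cover}$(n,k,d,r,\beta)$}
\label{alg:cover}
\begin{algorithmic}[1]
\State Draw $N\coloneqq IN_0$ independent Fourier samples $S_1,\ldots,S_N$
\For{every linear map $h:\F_2^n\to\F_2^d$}
  \State Run \textsc{Peel}$(d,k,r,\beta)$ on $h(S_1),\ldots,h(S_N)$, and call its output $\Pi_h$
\EndFor
\State \Return $C\coloneqq\{S:\Pr_h[h(S)\in\Pi_h]\ge0.9\}$, where $h$ is uniform
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Combining the hashes]
\label{lem:combine}
Suppose $M\ge4(k+2W)$. With probability at least $5/6$, the output of Algorithm~\ref{alg:cover} satisfies $\Sf\subseteq C$ and $|C\setminus\Sf|\le2W$.
\end{lemma}
\begin{proof}
Call $h$ \emph{good} if $h(\Sf)\subseteq\Pi_h$ and $|\Pi_h\setminus h(\Sf)|\le W$. By Theorem~\ref{thm:small}, the expected fraction of maps that have admissible $p_h$ but are not good is at most $0.01$. Markov's inequality bounds this fraction by $0.06$ with probability at least $5/6$. Fix samples for which this holds. By Lemma~\ref{lem:hash}, at least a $0.9$ fraction of all maps are good, so $\Sf\subseteq C$.

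Suppose $C\setminus\Sf$ contains a set $Z$ of size $\lfloor2W\rfloor+1$. Say that $h$ \emph{exposes} $S\in Z$ if $h$ is good, $h(S)\in\Pi_h$, and no other element of $\Sf\cup Z$ has image $h(S)$. Two distinct frequencies collide with probability $1/M$. Each $S\in Z$ is therefore exposed with probability at least
\[
 0.9-0.1-\frac{k+2W}{M}\ge\frac12.
\]
The elements exposed by one map have distinct images in $\Pi_h\setminus h(\Sf)$, so no map exposes more than $W$ of them. Averaging over $h$ gives $|Z|\le2W$, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $1/k\le\eps\le1/2$. Choose $M=2^d$ with $8k\le M<16k$, and set
\[
 \beta\coloneqq\eps/4,\qquad \log r\coloneqq\sqrt{2d\ln(64/\eps)}.
\]
The second term of the minimum in~\eqref{eq:W} equals $\eps M/64\le\eps k/4$. Hence $2W\le\eps k$ and $M\ge4(k+2W)$, so Lemma~\ref{lem:combine} gives the required set. Since $\eps\ge1/k$, we have $\log r=O(d)$ and $I=O(d)$. The number of samples is
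\[
 O\bigl(k\,r\,\eps^{-4}\log^8k\bigr).
\]
Each of $\log r$, $\log(1/\eps)$, and $\log\log k$ is $O(\sqrt{\log k\,\log(1/\eps)})$ in this range, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For bounded $k$, use Proposition~\ref{prop:exact}. For large $k$, choose $M=2^d$ with $k\log k\le M<2k\log k$, and set $\beta\coloneqq1$ and $r\coloneqq\log k$. The first term of the minimum in~\eqref{eq:W} gives
\[
 W=O\left(k+\frac{k\sqrt{\log k\,\log\log k}}{\log\log k}\right)=O\bigl(k\sqrt{\log k}\bigr).
\]
Thus $M\ge4(k+2W)$ for large $k$, and Lemma~\ref{lem:combine} gives $C\supseteq\Sf$ with $|C|\le k+2W$. Here $d$ and $I$ are $O(\log k)$, so the number of samples is $O(rMd^3I^5)=O(k\log^{10}k)$.
\end{proof}

\section{The Lower Bound}
\label{sec:lower}
We construct Boolean functions whose supports encode many independent bits, each of which has little effect on the samples. The notation of Sections~\ref{sec:lattice}--\ref{sec:algorithm} is not used here.

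\subsection{Small Changes on a Large Set of Frequencies}
\begin{lemma}[Independent perturbations]
\label{lem:gadget}
Let $d$ be a sufficiently large even integer, and let $0\le j\le d/8$ be an integer. There are an integer $m$ with $d\le m\le2d$, disjoint nonempty sets $\Gamma_A\subseteq\F_2^m\setminus\{0\}$ of equal size, indexed by $A\in\mathcal Y$, and functions $g_A:\F_2^m\to\{0,1\}$ with the following properties. Writing $\Gamma\coloneqq\bigcup_A\Gamma_A$, for every $A\in\mathcal Y$ we have
\[
 \supp(\widehat g_A)\cap\Gamma=\Gamma_A,\qquad
 \sum_{S\in\Gamma_A}\widehat g_A(S)^2\le\frac{4^{-j}}{2^m},\qquad
 \frac{|\Gamma|}{2^m}\ge2^{-8j^2/d-12}.
\]
\end{lemma}
\begin{proof}
We first construct integer-valued functions and then reduce their range.

\paragraph*{Integer-valued functions.}
Put $D\coloneqq d/2+j$ and $\mathcal Y\coloneqq\{A\subseteq[d]:D\le|A|\le D+\sqrt d\}$. For $A\in\mathcal Y$ and $y\in\F_2^d$, define
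\[
 v_A(y)\coloneqq\sum_{J\subseteq A,\ |J|\ge D}(-1)^{|A\setminus J|}\,2^{|J|-D}\,\one_{y_J=0}.
\]
This function is integer-valued. The sum has at most $(d+1)^{\sqrt d}$ terms, so $|v_A|\le(2d+2)^{\sqrt d}$. The coefficient of $\one_{y_J=0}$ at $A'$ is $2^{-|J|}\one_{A'\subseteq J}$. Consequently, for $A'\in\mathcal Y$,
\begin{equation}
 \widehat v_A(A')=2^{-D}\sum_{J:\,A'\subseteq J\subseteq A}(-1)^{|A\setminus J|}=2^{-D}\one_{A'=A}.
 \label{eq:delta}
\end{equation}

\paragraph*{Reducing the range.}
Let $t$ be the least power of two with $2^t\ge(2d+2)^{\sqrt d}$. Then $2\le t=O(\sqrt d\log d)$. Introduce variables $x=(x_1,\ldots,x_t)$ with $x_i\in\F_2^{\log t}$. For $H\subseteq[t]$, put
\[
 \phi_H(x)\coloneqq\prod_{i\in H}(\one_{x_i=0}-1)\prod_{i\notin H}\one_{x_i=0}.
\]
These $2^t$ functions take values in $\{-1,0,1\}$ and have disjoint supports. Let $\mathcal T$ be the set of frequencies $T=(T_1,\ldots,T_t)$ with every $T_i\ne0$. Subtracting a constant does not change a coefficient at a nonzero frequency. Hence $\widehat\phi_H(T)=t^{-t}$ for all $H$ and all $T\in\mathcal T$.

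Number these functions $\phi_1,\ldots,\phi_{2^t}$, and define
\[
 u_A(x,y)\coloneqq\operatorname{sgn}(v_A(y))\sum_{i=1}^{|v_A(y)|}\phi_i(x)\in\{-1,0,1\}.
\]
Averaging first over $x$ gives $\widehat u_A(T,A')=t^{-t}\,\widehat v_A(A')$ for $T\in\mathcal T$. Finally, introduce one more bit $s$, and let $g_A(s,x,y)$ be the indicator that $u_A(x,y)=(-1)^s$. Then $\E_s[(-1)^sg_A]=u_A/2$, and~\eqref{eq:delta} gives
\begin{equation}
 \widehat g_A(1,T,A')=\tfrac12\,t^{-t}\,2^{-D}\,\one_{A'=A}\qquad(T\in\mathcal T,\ A'\in\mathcal Y).
 \label{eq:gadget}
\end{equation}

\paragraph*{Verification.}
The number of variables is $m=1+t\log t+d$, which is at most $2d$ for large $d$. Set $\Gamma_A\coloneqq\{1\}\times\mathcal T\times\{A\}$. The first property follows from~\eqref{eq:gadget}. So does the second, because $|\mathcal T|\le t^t$ and $2^m=2t^t2^d$.

For the third, use the binomial estimate~\cite[Chapter~10, Lemma~7]{MS} and the fact that the binary entropy of $p$ is at least $4p(1-p)$. They give
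\[
 \binom d{d/2+i}\ge\frac{2^{d-4i^2/d}}{\sqrt{2d}}\qquad(0\le i<d/2).
\]
The family $\mathcal Y$ contains at least $\sqrt d$ levels, each with $i^2\le2j^2+2d$. Thus $|\mathcal Y|\ge2^{d-8j^2/d-9}$. Since $|\mathcal T|/t^t=(1-1/t)^t\ge1/4$, we obtain $|\Gamma|/2^m\ge2^{-8j^2/d-12}$.
\end{proof}

\subsection{Masking the Remaining Frequencies}
Fix the objects of Lemma~\ref{lem:gadget}, and choose a point $z_A\in\Gamma_A$ for each $A$. Let $\lambda\ge10m$ be an integer, and put
\[
 K\coloneqq2^m,\qquad w\coloneqq2^\lambda\ge K^{10},\qquad k'\coloneqq K^2w^2.
\]
Let $\theta\in\{0,1\}^{\mathcal Y}$. For $z\in\F_2^m\setminus\Gamma$ and $u\in\F_2^\lambda$, let $\sigma_{z,u}$ be a sign. We fix $\sigma_{0,0}=1$ and choose the other signs independently and uniformly. For $z,y\in\F_2^m$ and $u,v\in\F_2^\lambda$, define
\[
 f_{\theta,\sigma}(z,u,v,y)\coloneqq
 \begin{cases}
  \sigma_{z,u}\,(-1)^{u\cdot v+z\cdot y},&z\notin\Gamma,\\[2pt]
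  1-2\sum_A\theta_A\,\one_{(z,u,v)=(z_A,0,0)}\,g_A(y),&z\in\Gamma.
 \end{cases}
\]
This function is Boolean. Its domain has $k'$ points, so it is $k'$-Fourier-sparse.

Write a frequency as $\xi=(Z,U,V,S)$, in the same order as the variables. In the first branch, averaging over $y$ and $v$ forces $z=S$ and $u=V$. Therefore
\begin{equation}
 \widehat f_{\theta,\sigma}(\xi)=\sigma_{S,V}\,a(\xi)+c(\xi)+s_\theta(\xi),
 \label{eq:spectrum}
\end{equation}
where the first term is absent if $S\in\Gamma$, and
\[
 a(\xi)=\frac{(-1)^{Z\cdot S+U\cdot V}}{Kw},\qquad
 c(\xi)=\widehat{\one_\Gamma}(Z)\,\one_{(U,V,S)=0},\qquad
 s_\theta(\xi)=-\frac2{Kw^2}\sum_A\theta_A\chi_Z(z_A)\widehat g_A(S).
\]
Since $|\mathcal Y|\le K$, we have $|s_\theta|\le2/w^2$. Put $\Omega_A\coloneqq\{\xi:S\in\Gamma_A\}$. Lemma~\ref{lem:gadget} gives
\begin{equation}
 |\widehat f_{\theta,\sigma}(\xi)|=\frac{2\theta_A|\widehat g_A(S)|}{Kw^2}\qquad(\xi\in\Omega_A).
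 \label{eq:encode}
\end{equation}
Thus the support contains $\Omega_A$ if $\theta_A=1$ and is disjoint from $\Omega_A$ if $\theta_A=0$.

Let $P_{\theta,\sigma}\coloneqq\widehat f_{\theta,\sigma}^{\,2}$. The law of $N$ Fourier samples from one target with random signs is $\mathcal P_\theta\coloneqq\E_\sigma P_{\theta,\sigma}^{\otimes N}$.

\begin{lemma}[Indistinguishability]
\label{lem:mask}
Let $d$ be sufficiently large and $N\le4^jk'/256$. If $\theta$ and $\theta'$ differ in one coordinate, then $\TV(\mathcal P_\theta,\mathcal P_{\theta'})\le1/6$.
\end{lemma}
\begin{proof}
Since $4^j\le K$, we have $N\le K^3w^2$. All $o(1)$ terms below tend to zero uniformly as $d\to\infty$. Partition the frequencies into \emph{cells} according to $(S,V)$. There are $Kw$ cells, each of size $Kw$. Call a cell \emph{random} if $S\notin\Gamma$ and $(S,V)\ne(0,0)$. Put $Q_\theta\coloneqq\E_\sigma P_{\theta,\sigma}$. On a random cell $e$, equation~\eqref{eq:spectrum} gives
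\[
 Q_\theta=a^2+s_\theta^2,\qquad P_{\theta,\sigma}=Q_\theta+2\sigma_e\,a\,s_\theta.
\]
On all other cells, $P_{\theta,\sigma}=Q_\theta$.

\paragraph*{Replacing the mixture by a product.}
The function $P_{\theta,\sigma}-Q_\theta$ sums to zero. Hence, for two sign choices $\sigma,\sigma'$,
\[
 0\le\sum_{\xi\in\supp Q_\theta}\frac{P_{\theta,\sigma}(\xi)P_{\theta,\sigma'}(\xi)}{Q_\theta(\xi)}
 =1+\sum_{e\text{ random}}\sigma_e\sigma'_e\kappa_e,
\]
where
\[
 \kappa_e\coloneqq\sum_{\xi\in e}\frac{4a(\xi)^2s_\theta(\xi)^2}{a(\xi)^2+s_\theta(\xi)^2}\le\frac{16K}{w^3}.
\]
Take $\sigma$ and $\sigma'$ independent. The inequalities $1+x\le\exp(x)$ and $\cosh x\le\exp(x^2/2)$ yield
\begin{align*}
 1+\chi^2(\mathcal P_\theta,Q_\theta^{\otimes N})
 &=\E_{\sigma,\sigma'}\Bigl(1+\sum_e\sigma_e\sigma'_e\kappa_e\Bigr)^N
 \le\exp\Bigl(\frac{N^2}2\sum_e\kappa_e^2\Bigr)\\
 &\le\exp\Bigl(\frac{128N^2K^3}{w^5}\Bigr)
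 \le\exp\Bigl(\frac{128K^9}{w}\Bigr)=1+o(1).
\end{align*}
By Proposition~\ref{prop:tv}, $\TV(\mathcal P_\theta,Q_\theta^{\otimes N})=o(1)$. The same holds for $\theta'$.

\paragraph*{Comparing the products.}
Suppose $\theta$ and $\theta'$ differ at $A$. We split $\sum_\xi(\sqrt{Q_\theta(\xi)}-\sqrt{Q_{\theta'}(\xi)})^2$ into three parts. By~\eqref{eq:encode}, the frequencies with $S\in\Gamma$ contribute
\[
 Kw^2\cdot\frac4{K^2w^4}\sum_{S\in\Gamma_A}\widehat g_A(S)^2\le\frac{4\cdot4^{-j}}{k'}.
\]
On a random cell, both square roots lie between $|a|$ and $|a|+2K/w^3$, because $\sqrt{a^2+s^2}\le|a|+s^2/(2|a|)$. These cells contribute at most $4K^4/w^4$ in total. On the cell $(0,0)$, the square roots differ by at most $|s_\theta-s_{\theta'}|\le4/w^2$, so this cell contributes at most $16K/w^3$. Proposition~\ref{prop:tv} now gives
\[
 \TV(Q_\theta^{\otimes N},Q_{\theta'}^{\otimes N})^2
 \le\frac1{64}+\frac{4K^7}{w^2}+\frac{16K^4}{w}=\frac1{64}+o(1).
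\]
The triangle inequality bounds $\TV(\mathcal P_\theta,\mathcal P_{\theta'})$ by $1/8+o(1)$, which is at most $1/6$ for large $d$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $k$ be large, let $d$ be the largest even integer not exceeding $(\log k)/50$, and put
\[
 j\coloneqq\left\lfloor\tfrac1{64}\sqrt{d\log(1/\eps)}\right\rfloor.
\]
Since $\log(1/\eps)\le\log k\le64d$, we have $j\le d/8$. Apply Lemma~\ref{lem:gadget}, and take $\lambda\coloneqq\lfloor\frac12\log k\rfloor-m$. Then $\lambda\ge23d\ge10m$ and $k/4<k'\le k$. The construction uses $\log k'\le n$ variables, and we let the remaining variables be irrelevant. Because $\eps\le2^{-20}$,
\[
 \gamma\coloneqq\frac{|\Gamma|}{K}\ge2^{-12}\eps^{1/512}>96\eps.
\]
Each set $\Omega_A$ has $\gamma k'/|\mathcal Y|$ elements.

Suppose an algorithm uses $N\le4^jk'/256$ samples and achieves $|C\mathbin{\triangle}\Sf|\le\eps k$ with probability at least $2/3$ on every target. Run it on $f_{\theta,\sigma}$ with uniform $\theta$ and random $\sigma$. Guess $\theta_A=1$ exactly when $C$ contains at least half of $\Omega_A$. By~\eqref{eq:encode}, a wrong guess implies at least $|\Omega_A|/2$ errors within $\Omega_A$. Whenever the algorithm succeeds, the fraction of wrong guesses is therefore at most
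\[
 \frac{2\eps k}{\gamma k'}\le\frac{8\eps}{\gamma}<\frac1{12}.
\]
The expected fraction of wrong guesses is then less than $1/3+1/12=5/12$.

On the other hand, fix $A$ and condition on the other coordinates of $\theta$. By Lemma~\ref{lem:mask}, any guess of $\theta_A$ is wrong with probability at least $\frac12(1-\frac16)=5/12$. This contradiction shows that
\[
 \Napp(n,k,\eps)>\frac{4^jk'}{256}\ge k\cdot2^{2j-10}
 =k\cdot2^{\Omega(\sqrt{\log k\,\log(1/\eps)})}.
\]
The inequality $\Napp\le\Ncov$ holds by definition, so Theorem~\ref{thm:main} follows.
\end{proof}

\appendix
\section{Exact Identification of the Support}
\label{app:exact}
If no errors are allowed, collecting every support element directly is optimal up to a logarithmic factor.

\begin{proposition}[Exact identification]
\label{prop:exact}
For $k\ge2$, the support of a $k$-Fourier-sparse Boolean function can be identified with probability at least $2/3$ from $O(k^2\log k)$ Fourier samples. If $k\ge8$ and $n\ge2\log k$, then $\Omega(k^2)$ samples are necessary.
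\end{proposition}
\begin{proof}
By granularity~\cite{GOSSW}, in the form stated in~\cite[Lemma~2.1]{Ye}, every support element has probability at least $1/k^2$. After $\lceil k^2\ln(3k)\rceil$ samples, the probability that some support element has not appeared is at most $1/3$.

For the lower bound, put $s\coloneqq\lfloor\log k\rfloor-2$. The function $q(x)\coloneqq\chi_{[s]}(x)-2\cdot\one_{x=0}$ on $\F_2^s$ is Boolean and has $\widehat q(0)=-2^{1-s}$. Define two functions of $2s+1\le n$ variables by
\[
 f_\pm(0,x,y)\coloneqq q(x),\qquad f_\pm(1,x,y)\coloneqq\pm q(y).
\]
Their coefficients are
\[
 \widehat f_\pm(Z,S,T)=\tfrac12\bigl(\widehat q(S)\one_{T=0}\pm(-1)^Z\,\widehat q(T)\one_{S=0}\bigr).
\]
Both functions have sparsity at most $4\cdot2^s\le k$. Their Fourier distributions agree except for one atom of mass $4^{1-s}$, which lies at $(0,0,0)$ for $f_+$ and at $(1,0,0)$ for $f_-$. Their supports therefore differ, while the laws of $N$ samples are at total variation distance at most $N4^{1-s}$. Success with probability $2/3$ on both targets requires $N\ge4^{s-1}/3=\Omega(k^2)$.
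\end{proof}
\end{document}
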